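# $L_p$ Isotonic Regression as $p$ Varies

Claude

*Autonomous unpublished manuscript*

**Abstract** Fix weighted data on a directed acyclic graph (DAG) of $n$ vertices and let $p$ run over $(1,\infty)$. Bounds are given on how often the level sets of the $L_p$ isotonic regression change. If the data takes two values they never change. For any fixed number $k\ge3$ of values, the worst case is polynomial on trees, $n^{\Theta(\log n)}$ on 2-dimensional orderings, and $2^{n^{\Theta(1)}}$ in 4 or more dimensions. On linear orders it is $\Theta(n)$ for $k=3$ and nearly quadratic for fixed $k\ge4$. With four data values and weights written in binary, it is NP-hard to decide whether a given vertex has a positive regression value for some $p$. In contrast, for unweighted data with i.i.d. Gaussian noise, the expected number of changes on any DAG is polynomial in $n$ and in the ratio of the signal's range to the noise level.

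**Keywords** Isotonic regression · Level set · Solution path · Parametric optimization · Tree · Multidimensional

## 1 Introduction

Let $G=(V,E)$ be a DAG of $n$ vertices, where each vertex $v$ has a real data value $y_v$ and a weight $w_v>0$. For $1<p<\infty$, the $L_p$ *isotonic regression* $\mathbf z(p)$ is the unique minimizer of

$$\sum_{v\in V} w_v|y_v-z_v|^p\qquad\text{subject to } z_u\le z_v \text{ for all }(u,v)\in E.$$

An edge is *tight* if its ends have the same regression value. The *level sets* are the connected components formed by the tight edges. On each level set the regression equals the $L_p$ mean of the data there, so the partition into level sets determines the regression.

The exponent is the analyst's choice, and it is natural to ask how much the partition depends on it. A *phase* is a maximal interval of values of $p$, possibly a single point, on which the partition is constant. How many phases can one data set have?

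Table 1 gives the answer for data with at most $k$ distinct values, such as ratings on a fixed scale. A $d$-dimensional ordering is a set of points in $\mathbb R^d$ ordered coordinatewise, either forming a full grid or placed arbitrarily. The upper bounds count phases, and the lower bounds count distinct partitions.

**Table 1** Maximum number of phases for weighted data on at most $n$ vertices. Implied constants depend on $k$ and $d$.

| Ordered set | $k=2$ | $k=3$ | fixed $k\ge4$ |
|---|---|---|---|
| Linear | 1 | $\Theta(n)$ | $\Omega(n^2)$, $O(n^2\log^*n)$ |
| Tree | 1 | $n^{\Theta(1)}$ | $n^{\Theta(1)}$ |
| 2-dim, grid or arbitrary | 1 | $n^{\Theta(\log n)}$ | $n^{\Theta(\log n)}$ |
| $d\ge4$ dim grid | 1 | $2^{n^{\Theta(1)}}$ | $2^{n^{\Theta(1)}}$ |
| $d\ge4$ dim arbitrary, or any DAG | 1 | $2^{\Omega(\sqrt n)}$, $2^{O(n)}$ | $2^{\Omega(\sqrt n)}$, $2^{O(n)}$ |

Earlier algorithms treat one exponent at a time [10, 12, 19], or the limit $p\to\infty$ [12, 18]. The question here is suggested by Stout's partitioning method [19]. It reduces every exponent to binary problems that differ only in their weights, and it gives exact results for two-valued data. The first column of Table 1 is a form of the classical fact that one isotonic regression serves for many losses [1, 11]. We know of no earlier bounds for three or more values. For the lasso, the analogous solution path is exponentially long in the worst case [14] and polynomially long after random perturbation [13].

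The closest techniques come from parametric optimization. Eppstein [6] studied maximum-weight upper sets when the weights are linear in one parameter, and Fernández-Baca and Slutzki [7] gave polynomial bounds for one linear parameter on graphs of bounded treewidth. Carstensen gave an exponential lower bound for minimum cuts [2] and an $n^{\Omega(\log n)}$ bound for shortest paths [3]. Gajjar and Radhakrishnan [8] extended the latter to planar graphs. The constructions in Sects. 4.3 and 4.4 are versions of these, with short direct proofs. What is new there is that a change of exponent can drive them, using only three data values.

Section 2 develops the basic tools. Section 3 treats linear orders and trees, and Sect. 4 treats multidimensional orderings, including lower bounds for unweighted data. Section 5 proves NP-hardness. Section 6 bounds the expected number of phases for noisy real-valued data, and Sect. 7 lists what remains open.

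Throughout, $q=p-1$, intervals may be single points, and a sign is one of $-,0,+$.

## 2 Threshold Sets

For a real number $c$, the *score* of a vertex is

$$s_v(c,p)=w_v\,\mathrm{sgn}(y_v-c)\,|y_v-c|^{q},$$

and the score $s(A)$ of a set is the sum over its vertices. Scores are strictly decreasing in $c$. The $L_p$ mean $M_A(p)$ of a nonempty set $A$ is the value of $c$ at which $s(A)=0$, so $s(A)$ has the sign of $M_A(p)-c$.

An *upper set* is a set of vertices that no edge leaves. A *threshold set* is a set of the form $\{v:z_v(p)>c\}$. An edge is tight iff no threshold set separates its ends, so the threshold sets determine the level sets. The following is the standard basis of partitioning [10, 19].

**Lemma 2.1** *Among the upper sets of maximum score at $(c,p)$, the smallest is $\{v:z_v(p)>c\}$ and the largest is $\{v:z_v(p)\ge c\}$.*

*Proof* Let $U^*=\{v:z_v>c\}$ and let $U$ be any upper set. Raising $\mathbf z$ slightly on $U\setminus U^*$ keeps it isotonic, so optimality gives $\sum_{U\setminus U^*}s_v(z_v,p)\le0$. Since $z_v\le c$ there, $s(U\setminus U^*)\le0$.

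Similarly, $\mathbf z$ can be lowered slightly on $U^*\setminus U$. There $z_v>c$, so $s(U^*\setminus U)>0$ if this set is nonempty. Hence $s(U)\le s(U^*)$, strictly unless $U\supseteq U^*$. The other claim is symmetric. □

Let $\mathcal U$ be any family of upper sets that contains all threshold sets of $\mathbf z(p)$. Then the usual max-min formula holds over $\mathcal U$:

$$z_v(p)=\max_{U\in\mathcal U,\ v\in U}\ \ \min_{U'\in\mathcal U,\ v\notin U'} M_{U\setminus U'}(p).\tag{1}$$

To see this, let $c=z_v(p)$. If $U$ is the largest maximizer then $s(U\setminus U')=s(U)-s(U\cap U')\ge0$ for all $U'$. If $U'$ is the smallest maximizer then $s(U\setminus U')=s(U\cup U')-s(U')\le0$ for all $U$.

For an upper set $U\ne\emptyset,V$, compute the regressions of $U$ and $V\setminus U$ separately. Let $\gamma_U$ be the smallest value on $U$ minus the largest value on $V\setminus U$. Then

$$U\text{ is a threshold set}\iff\gamma_U>0,\tag{2}$$

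and in this case the two regressions together form $\mathbf z$. Indeed, if $\gamma_U>0$ they form an isotonic function that is optimal for a relaxed problem. Conversely, the constraints entering a threshold set are slack, so by convexity they can be dropped.

Now let $\bar y_1<\dots<\bar y_k$ be the distinct data values. Define $\psi(c,p)\in\mathbb R^k$ by $\psi_j=\mathrm{sgn}(\bar y_j-c)|\bar y_j-c|^q$. Let $\omega(A)\in\mathbb R^k$ list the total weight of each value in $A$. Then $s(A)=\omega(A)\cdot\psi(c,p)$.

**Lemma 2.2** *For each $k$ there is a constant $\kappa$ such that, for data with $k$ values, each of the following is constant on the pieces of some division of $(1,\infty)$ into at most $\kappa$ intervals:*

(a) *the sign of $e\cdot\psi(M_A(p),p)$, for a given $e\in\mathbb R^k$ and nonempty set $A$;*

(b) *whether, for some $c$, $\psi(c,p)$ is a positive combination of a given list of at most $k$ vectors.*

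*Taking $e=\omega(B)$ in* (a) *gives the sign of $M_B(p)-M_A(p)$.*

*Proof* The real field with exponentiation is o-minimal [21]. Consequently, for every first-order formula in $+,\times,<,\exp$, the set of $p$ satisfying it is a union of boundedly many intervals, uniformly in the formula's real parameters [5, Chap. 3]. Each condition above is such a formula, and the formula depends only on $k$. Its parameters are the data values, $\omega(A)$, and the given vectors. □

We repeatedly use the fact that the common refinement of several divisions into intervals has no more intervals than they have in total.

**Proposition 2.3** *Data with two values has one phase. Data with $k$ values has $O(\kappa|\mathcal U|^4)$ phases, where $\mathcal U$ is the family of all threshold sets for all $p$. Thus the number of phases is always finite, and it is $2^{O(n)}$ for fixed $k$.*

*Proof* With two values, as $c$ moves between them, $\psi(c,p)$ passes through the directions $(-1,t)$ for all $t>0$, whatever $p$ is. By Lemma 2.1 the family of threshold sets does not depend on $p$.

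In general, (1) involves at most $|\mathcal U|^2$ means. By Lemma 2.2(a) their order, including ties, is constant on each of $O(\kappa|\mathcal U|^4)$ intervals. This order determines which edges are tight. □

## 3 Linear Orders and Trees

**Theorem 3.1** *On a linear order, the maximum number of phases is $\Theta(n)$ for weighted data with three values. For any fixed $k\ge4$ values it is $\Omega(n^2)$ and $O(n^2\log^*n)$.*

*Proof* Suppose there are three values. The convex hull of the points $\omega(U)$, over the $n+1$ upper sets $U$, is a 3-dimensional polytope, so it has $O(n)$ faces. Triangulating its normal fan divides $\mathbb R^3\setminus\{0\}$ into $O(n)$ relatively open cones, each spanned by at most three vectors. On each cone the maximizers of $\omega(U)\cdot\psi$ are fixed. By Lemma 2.1, the threshold sets at $p$ are determined by which cones the curve $c\mapsto\psi(c,p)$ meets. Lemma 2.2(b) now gives $O(n)$ phases.

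For general $k$, (1) and (2) show that the edge $(i,i+1)$ is not tight iff

$$\max_{h\le i}M_{[h,i]}(p)<\min_{j>i}M_{[i+1,j]}(p).$$

As $p$ increases, record the least index attaining the maximum. By Lemma 2.2(a), two indices alternate at most $\kappa$ times. The record is therefore a Davenport–Schinzel sequence of bounded order, and has length $O(n\log^*n)$ [20]. The same holds for the minimum. While both indices are fixed, the inequality changes at most $\kappa$ times. Summing over the edges gives $O(n^2\log^*n)$.

For the lower bound, arrange blocks in the order $A_r,\dots,A_1,B_1,\dots,B_r$. Block $B_l$ has data values $1,-1$, in that order, with weights $\eta(1+l\delta)$ and $\eta$. Its mean $c_l$ satisfies

$$(1+l\delta)(1-c_l)^q=(1+c_l)^q.$$

This equation defines $0=c_0<c_1<\dots<c_{r+1}$, and all of these tend to 0 with $\delta$. Let

$$f_i(t)=(r+1)\big(1-(t-2i-1)^2\big)=\beta_i+\alpha_it-(r+1)t^2 .$$

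Block $A_i$ has data values $2,1,-1,-4$, in that order. Its weights are chosen so that $S_i=A_i\cup\dots\cup A_1$ has total weights

$$\Gamma^i\cdot\big(\delta\alpha_i,\ 1+\delta\beta_i,\ 1,\ \delta(r+1)\big)$$

on these four values. All weights are positive if $\delta$ is small and $\Gamma$ is then large. The score of $S_i$ at $c_l$ is $\Gamma^i\delta$ times

$$\alpha_i(2-c_l)^q+(\beta_i-l)(1-c_l)^q-(r+1)(4+c_l)^q,$$

which tends to $f_i(2^q)-l$ as $\delta\to0$.

For $1\le i,j\le r$, choose $q$ so that $2^q\in(2i,2i+1)$ and $f_i(2^q)=j+\frac12$. Every other $f_{i'}$ is negative there. For small $\delta$, at each of these $r^2$ exponents, the mean of $S_i$ is in $(c_j,c_{j+1})$ and every other $S_{i'}$ has negative mean.

Now merge adjacent violating level sets, which yields the regression whatever the order of merging [1]. Each block is decreasing, so it becomes a single set. The last level set of $A_r,\dots,A_1$ is a suffix of maximum mean, so it is $S_i$. For small $\eta$, this set absorbs $B_1,\dots,B_j$ with negligible change in its mean, and merging stops. Thus $6r$ vertices give $r^2$ different partitions.

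For three values use just one left block, with $f_1(t)=t-1$ and no vertex of value $-4$. The exponents with $2^q=j+\frac32$ give $r$ different partitions. □

A *tree* here is any DAG whose underlying undirected graph is a tree. Divide and conquer gives polynomial bounds on trees when there is one parameter [7]. With the two parameters $c$ and $p$, a direct recursion loses a polynomial factor at each level. The following proof avoids this by counting the crossings of two curves along the curve that comes from the smaller subproblem.

**Theorem 3.2** *For fixed $k$, weighted data with $k$ values on a tree has $n^{O(1)}$ phases.*

*Proof* For a connected set $A\subseteq V$, let $x$ be a centroid of $A$. Let $r_A(p)$ be the value at $x$ of the regression of $A$ alone. Let $A^+$ be the vertices of $A$ reachable from $x$, and $A^-$ those from which $x$ is reachable, both including $x$. The *children* of $A$ are the components of $A\setminus A^+$ together with those of $A\setminus A^-$. Let $\mathcal D(A)$ be the resulting recursion tree, and call $\lfloor\lg|A|\rfloor$ the *rank* of $A$.

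Each child has size at most $|A|/2$, and hence smaller rank. The children's sizes sum to at most $2|A|$, so their squared sizes sum to at most $|A|^2$. It follows that if $A$ has rank $j$ then $\mathcal D(A)$ has at most $4^{j-l+1}$ nodes of rank $l$.

An upper set of $A$ containing $x$ consists of $A^+$ and an upper set of $A\setminus A^+$. One avoiding $x$ is an upper set of $A\setminus A^-$. By Lemma 2.1 and induction, the signs of $r_C-c$ for $C\in\mathcal D(A)$ determine the smallest and largest maximizers in $A$. The signs for the proper descendants alone determine the largest best upper set $U_1$ containing $x$ and the smallest best upper set $U_0$ avoiding $x$. Further, $r_A-c$ has the sign of $s(U_1)-s(U_0)$. This has two consequences on any interval of exponents.

(i) If the signs of $r_C-r_A$ are constant for all proper descendants $C$ of $A$, then $r_A$ is the mean of a fixed set, namely $U_1\setminus U_0$.

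(ii) If $r_A$ is the mean of a fixed set, and the signs of $r_C-r_A$ are constant for all proper descendants $C$ of a node $B$, then the sign of $r_B-r_A$ is constant on each of at most $\kappa$ subintervals. This is Lemma 2.2(a).

For $i\le j$, let $X(i,j)$ be the largest number of intervals needed to make the sign of $r_A-r_B$ constant, over nodes $A$ and $B$ of ranks $i$ and $j$. Given such $A$ and $B$, first make the sign of $r_C-r_A$ constant for every $C$ of rank less than $i$ in $\mathcal D(A)$ or $\mathcal D(B)$. This takes

$$Y\le1+\sum_{l<i}2\cdot4^{j-l+1}X(l,i)$$

intervals. By (i), $r_A$ is the mean of a fixed set on each of them.

Next process the nodes $C\in\mathcal D(B)$ of rank at least $i$, from the bottom up. By (ii), this division can be refined into $Y_C$ intervals on which the signs for all of $\mathcal D(C)$ are constant, where

$$Y_C\le\kappa\Big(Y+\sum\{Y_{C'}: C'\text{ a child of }C\text{ of rank}\ge i\}\Big).$$

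There are at most $2\cdot4^{j-i+1}$ such nodes, each at depth at most $j-i$. Hence $Y_B\le2(4\kappa)^{j-i+1}Y$. With $\beta=64\kappa$ this gives

$$X(i,j)\le\beta^{j-i+1}Z_i,\qquad\text{where } Z_i=1+\sum_{l<i}\beta^{i-l}X(l,i).$$

Therefore $Z_i\le1+\sum_{l<i}\beta^{3(i-l)}Z_l$, and by induction $Z_i\le(2\beta^3)^i$. Ranks are at most $\lg n$, so every $X(i,j)$ is $n^{O(1)}$.

Finally, $\mathcal D(V)$ has $O(n^2)$ nodes. The order of all the $r_A$, including ties, is thus constant on each of $n^{O(1)}$ intervals. This order determines the family of threshold sets. □

## 4 Multidimensional Orderings

**Theorem 4.1** *Fix $k\ge3$. For weighted data with at most $k$ values on at most $n$ points in $d$-dimensional space, the maximum number of phases is*

(a) $n^{\Theta(\log n)}$ *if $d=2$, for both grids and arbitrary points;*

(b) $2^{\Omega(\sqrt n)}$ *for arbitrary points and $2^{n^{\Omega(1)}}$ for grids, if $d\ge4$ is fixed.*

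*The lower bounds count distinct partitions and use data values $0,1,2$. For arbitrary points they also hold for unweighted data with unrestricted real values.*

The upper bound in (a) is proved in Sect. 4.1. Section 4.2 reduces the lower bounds to problems with a linear parameter, which are constructed in Sects. 4.3 and 4.4.

### 4.1 The Upper Bound in 2 Dimensions

By Proposition 2.3 it suffices to count the smallest maximizers of $\omega(U)\cdot\psi$ over all $\psi\in\mathbb R^k$. We use Gusfield's halving argument [9], counting sign patterns as in Mulmuley [15].

Number the occupied rows and columns consecutively. An upper set is described by a nonincreasing sequence $h_1,h_2,\dots$ in $\{1,\dots,n+1\}$: in row $g$ it contains the points in columns $h_g$ and beyond. Prefer one sequence to another if it has larger score, then if it contains fewer points, and then if it is lexicographically earlier.

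At stage $t$, group the rows into consecutive blocks of $2^t$, the last possibly shorter. We maintain a division of $\mathbb R^k$ into classes. On each class, the best sequence for every block and every pair of end values is fixed. At stage 0 one class suffices.

The best sequence on a block is a concatenation of best sequences on its halves. So within one class, the next stage is decided by the signs of $m=n^{O(1)}$ fixed linear functions of $\psi$. These have at most $(2m+1)^k$ sign patterns. After $\lceil\lg n\rceil$ stages, and one more to choose the end values, there are $n^{O(k\log n)}$ classes. On each of them the smallest maximizer is fixed.

### 4.2 From a Linear Parameter to the Exponent

A *parametric instance* is a DAG $H$ in which each vertex $v$ has a value $a_v+b_v\lambda$. It has *$T$ optima* if there are $T$ numbers $\lambda\in(0,1)$ for which the upper set $U_\lambda$ of maximum total value is unique, and these $T$ sets are distinct.

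Following [19, Sect. 6], replace each vertex of $H$ by a chain with decreasing data values. Incoming edges enter the first vertex of the chain, and outgoing edges leave the last. The regression is constant on each chain. Otherwise some chain edge $(u,v)$ has $z_u<z_v$, so $z_u$ can be raised and $z_v$ lowered. Optimality then gives $y_u\le z_u<z_v\le y_v$, a contradiction.

Chains of at most four vertices preserve dimension. Break ties in each coordinate by one linear extension, replace the coordinates by their ranks, and put the chain for a point $x$ at $4x+(t,\dots,t)$, $t=0,1,\dots$.

**Lemma 4.2** *Suppose a parametric instance on $m$ points in $d$ dimensions has $T$ optima. Then there is data on $n$ points in $d$ dimensions having at least $T/(n+1)$ distinct partitions, in each of the following forms:*

(a) *weighted values $0,1,2$, with $n=3m$;*

(b) *weighted values $0,1,2$ on a grid, with $n=O(m^d)$;*

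(c) *unweighted real values, with $n=4m$.*

*Proof* Given $\lambda\in(0,1)$, there is an $r>0$ with $\big(\frac{1+\lambda}2\big)^r+2\lambda^r=1$, since the left side decreases from 3 to 0. Let $q=1/r$, and define $c\in(0,1)$ by $\frac c{2-c}=\big(\frac{1+\lambda}2\big)^r$. Then $\frac{1-c}{2-c}=\lambda^r$. After division by $(2-c)^q$, the data values $2,1,0$ have scores per unit weight

$$1,\qquad\lambda,\qquad-\tfrac{1+\lambda}2.\tag{3}$$

For (a), replace $v$ by a chain with values $2,1,0$ and weights $K+a_v$, $K+b_v$, $2K$, where $K$ makes all weights positive. By (3), the chain's scaled score is $a_v+b_v\lambda$. By Lemma 2.1 the smallest and largest maximizers are unions of chains, so both correspond to $U_\lambda$. The maximizer is therefore unique, and we obtain $T$ distinct threshold sets.

A level set lies in the threshold set at $c$ iff its score is positive. By (3), the scaled score of a fixed set is affine in $\lambda$, so this condition changes at most once. One partition therefore accounts for at most $n+1$ of the $T$ threshold sets.

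For (b), give the missing grid points value 0 and a very small weight. The upper sets of the grid restrict to exactly the upper sets of the original points. So at each of the $T$ parameters, every maximizer restricts to the unique maximizer in (a). The same count applies.

For (c), first perturb the $a_v$ slightly so that no nonempty set has total value 0 at any of the $T$ parameters. Replace $v$ by a chain with values $2+\epsilon a_v,\ 1+\epsilon b_v,\ -1,\ -2$. At $c=0$, with $q$ defined by $\lambda=2^{1-q}$, its score is

$$\epsilon q2^{q-1}(a_v+b_v\lambda)+O(\epsilon^2).$$

For small $\epsilon$, at each of the $T$ parameters, the threshold set corresponds to $U_\lambda$, and the score of every union of chains has the sign of its affine part. The same count applies again. □

### 4.3 The Lower Bound in 2 Dimensions

Let $H$ consist of the points $(\ell-h,-h)$ with $1\le h\le\ell\le N$. For a string $x\in\{0,1\}^N$ let $h_\ell=x_1+\dots+x_\ell$, with $h_0=0$. The upper sets of $H$ correspond one-to-one to these strings, the set for $x$ being $\{(\ell-h,-h):1\le h\le h_\ell\}$. Hence minimizing any $\sum_\ell\phi_\ell(h_\ell)$, where each $\phi_\ell(h)$ is affine in $\lambda$, is a parametric instance: give $(\ell-h,-h)$ the value $\phi_\ell(h-1)-\phi_\ell(h)$.

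We make the optimal string spell out $J$ digits of $\lambda$ in base $L=2^J$. Lay out the positions according to the pattern $P_J$, where

$$P_0\text{ is empty},\qquad P_j=P_{j-1}\,D_j\,P_{j-1},$$

and $D_j$ is a run of $L-1$ positions. Thus $N<4^J$. Let $\tau_\ell=h_\ell^2-h_{\ell-1}^2=x_\ell(2h_\ell-1)$.

Consider one copy of $P_j$. Let $\ell_1,\dots,\ell_{L-1}$ be its middle run, and let $m$ be the shift taking its left copy of $P_{j-1}$ to its right copy. For $i<j$, let $D^{(i)}$ be its leftmost copy of $D_i$. The *cost* of this copy is

$$\sum_{t=1}^{L-1}x_{\ell_t}\,(tL^{-j}-\lambda)\;+\;\frac12\sum_{i<j}L^{-i}\sum_{\ell\in D^{(i)}}(\tau_{\ell+m}-\tau_\ell).\tag{4}$$

Let $Q_j$ be the total cost of all copies of $P_j$. Since $x_\ell=h_\ell-h_{\ell-1}$, it has the required form.

Let $\lambda=\sum_{i\le J}e_iL^{-i}+L^{-J}/2$, with digits $0\le e_i<L$. Call a string *$j$-correct* if, for all $i\le j$, every copy of $D_i$ consists of $e_i$ ones followed by zeros.

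In a $(j-1)$-correct string, the two copies of $P_{j-1}$ in (4) carry the same bits. So for every $\ell$ in the left copy, $h_{\ell+m}-h_\ell=C+\sum_tx_{\ell_t}$, where $C$ is the fixed number of ones in that copy. Consequently

$$\tfrac12(\tau_{\ell+m}-\tau_\ell)=x_\ell\Big(C+\sum_tx_{\ell_t}\Big).$$

Writing $E=\sum_{i<j}e_iL^{-i}$, the cost (4) becomes

$$CE+\sum_{t=1}^{L-1}x_{\ell_t}\,(E+tL^{-j}-\lambda).$$

The coefficient of $x_{\ell_t}$ is negative for $t\le e_j$ and positive otherwise. Thus among the $(j-1)$-correct strings, $Q_j$ is minimized by exactly the $j$-correct ones.

For small enough $\epsilon$, the $J$-correct string is therefore the unique minimizer of $\sum_j\epsilon^jQ_j$, for each of the $L^J$ choices of $\lambda$. This gives $2^{J^2}$ optima on fewer than $16^J$ points. Lemma 4.2 completes the proof of Theorem 4.1(a).

### 4.4 The Lower Bound in 4 Dimensions

Let $\delta=2^{-J-2}$ and $\epsilon=\delta/2$. For independent 0–1 variables $x_1,\dots,x_J,\bar x_1,\dots,\bar x_J$, define

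$$F_j=\lambda-2^{-j}-\sum_{i<j}2^{-i}(1-\bar x_i)-\delta,\qquad \bar F_j=-\lambda+2^{-j}+\sum_{i<j}2^{-i}x_i-\delta,$$

$$\Phi=\sum_{j=1}^J\epsilon^j\,(x_jF_j+\bar x_j\bar F_j).$$

The only nonlinear terms of $\Phi$ are the products $x_i\bar x_j$ with $i\ne j$, and their coefficients are positive constants. As in Rhys [16], represent each variable and each product by a vertex whose value is its coefficient. Place these vertices at

$$x_i:\ (i,-i,J+1,0),\qquad\bar x_j:\ (J+1,0,j,-j),\qquad x_i\bar x_j:\ (i,-i,j,-j).$$

The only order relations are that each product precedes its two factors. A best upper set contains a product exactly when it contains both factors, so best upper sets correspond to maximizers of $\Phi$.

Changing $x_j$ or $\bar x_j$ alters the terms of $\Phi$ beyond the $j$th by at most $\epsilon^{j+1}=\epsilon^j\delta/2$. Hence in every maximizer

$$F_j\ge\delta\ \Rightarrow\ x_j=1,\qquad F_j\le-\delta\ \Rightarrow\ x_j=0,\tag{5}$$

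and likewise for $\bar F_j$ and $\bar x_j$.

Let $\lambda=\sum_{i\le J}e_i2^{-i}+2\delta$ for bits $e_i$, and suppose $x_i=e_i$ and $\bar x_i=1-e_i$ for all $i<j$. Then $F_j+\delta=-(\bar F_j+\delta)$. This number is at least $2\delta$ if $e_j=1$, and at most $-2\delta$ if $e_j=0$. By (5), $x_j=e_j$ and $\bar x_j=1-e_j$.

There are thus $2^J$ optima on $J^2+J$ points. Lemma 4.2 gives Theorem 4.1(b) for $d=4$. For larger $d$, repeat a coordinate.

## 5 Searching over the Exponent

Suppose a vertex is classified by the sign of its regression value. One would like to know whether another exponent could change its class. The instance in Sect. 4.4 runs through all bit strings, so it can be made to search, much as Disser and Skutella [4] did with the simplex method.

**Theorem 5.1** *Given a DAG with data values in $\{-2,-1,1,2\}$, positive integer weights written in binary, and a vertex $v$, it is NP-hard to decide whether $z_v(p)>0$ for some $p\in(1,\infty)$.*

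*Proof* Given a CNF formula on $J$ variables, take the instance of Sect. 4.4, with $x_j$ and $\bar x_j$ representing the literals. For each clause add a vertex of value $-2\eta$, with an edge to it from each of its literals. Add a vertex $o$ of value $\eta$, with an edge from it to each clause.

Choose $\eta$ so that the new values have absolute sum less than $\epsilon^J\delta/2$. Then (5) still holds. A best upper set contains $o$ iff it contains a literal of every clause, since any clause vertex added only for the sake of $o$ costs more than $o$ gains.

If the formula has a satisfying assignment $e$, then at the corresponding $\lambda$ every best upper set contains $o$. Conversely, let $\lambda$ be arbitrary and consider a best upper set. If $x_i+\bar x_i\le1$ for all $i<j$, then $F_j+\bar F_j\le-2\delta$, so (5) gives $x_j+\bar x_j\le1$. The set therefore never contains both a literal and its negation. If it contains $o$, the formula is satisfiable.

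Scale the $a_u$ and $b_u$ to integers, which have polynomially many bits. Replace each vertex $u$ by a chain with values $2,1,-1,-2$ and positive weights $K+a_u$, $K+b_u$, $K$, $K$. At $c=0$ the chain's score is $2^q(a_u+b_u\lambda)$, where $\lambda=2^{-q}$ ranges over $(0,1)$. By Lemma 2.1, the vertices with positive regression value correspond to a best upper set. Take $v$ in the chain of $o$. □

## 6 Noisy Data

The examples in Sects. 4 and 5 are finely tuned. Under the usual regression model the expected number of phases is small on every DAG, with no restriction on the number of data values. This is a smoothed bound in the sense of Spielman and Teng [17].

**Theorem 6.1** *Let $G$ be any DAG with $n\ge2$ vertices and positive integer weights of sum $W$. Let $y_v=\mu_v+\sigma g_v$, where $\sigma>0$, the $g_v$ are independent standard normal variables, and the $\mu_v$ are arbitrary numbers with range $\Delta$. Then the expected number of phases is*

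$$O\Big(n^2\big(\Delta/\sigma+\sqrt{\log n}\,\big)\log W\Big).$$

*For unweighted data, $W=n$.*

*Proof* Let $R=\max_v y_v-\min_v y_v$. We first bound the probability, for fixed $p$ and $0<\epsilon\le1/4$, that two regression values differ by a positive amount of at most $\epsilon R$. By (2), this event implies $0<\gamma_U\le\epsilon R$ for some upper set $U$.

Adding $t$ to the data on $U$ adds $t$ to $\gamma_U$. So on any line in this direction we may use $t=\gamma_U$ as the coordinate. Let $\varphi(t)$ be the Gaussian density of the data along the line. The range $R(t)$ is 1-Lipschitz, so $0<t\le\epsilon R(t)$ implies $t\le\frac43\epsilon R(0)$, and then $R(t)\ge\frac23R(0)$. Hence

$$\int_{0<t\le\epsilon R(t)}\varphi\,dt\ \le\ 2\epsilon\sup_{t>0}R(t)\varphi(t)\ \le\ 2\epsilon\int_0^\infty\big(\varphi+R\,|\varphi'|\big)\,dt.$$

Since $|\varphi'|\le\varphi\,\|g\|_1/\sigma$, integrating over all such lines gives

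$$\Pr[0<\gamma_U\le\epsilon R]\ \le\ 2\epsilon\,\mathbb E\big[\mathbf 1_{\gamma_U>0}\,(1+R\|g\|_1/\sigma)\big].$$

There may be exponentially many upper sets, but by (2) at most $n-1$ of them have $\gamma_U>0$ for any one data set. Sum over $U$, and use $R\le\Delta+2\sigma\|g\|_\infty$ and $\mathbb E\,\|g\|_\infty\|g\|_1=O(n\sqrt{\log n})$. The probability in question is at most $\epsilon B$, where

$$B=O\big(n^2(\Delta/\sigma+\sqrt{\log n})\big).$$

The Appendix gives a continuous increasing change of variable $\theta=\theta(p)$, depending only on $W$, whose range is an interval of length $O(\log W)$. Every mean $M_A$ is $R$-Lipschitz in $\theta$. By (1), so is every $z_v$.

Let $C$ be the number of values of $\theta$ at which the partition is not locally constant. It is finite by Proposition 2.3, and there are at most $2C+1$ phases. At such a value $\theta_0$, some edge is tight, but is not tight on an open interval with endpoint $\theta_0$. For small $\delta$ this interval contains a multiple of $\delta$ within $\delta$ of $\theta_0$. There the ends of the edge differ by a positive amount of at most $2\delta R$.

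Let $N_\delta$ count the multiples of $\delta$ at which two regression values differ in this way. Then $C\le\liminf_{\delta\to0}N_\delta$. There are $O(\log W)/\delta$ multiples, each counted with probability at most $2\delta B$. Fatou's lemma gives $\mathbb E\,C=O(B\log W)$. □

## 7 Final Comments

For a fixed number $k\ge3$ of data values, the worst-case number of phases is polynomial on trees, quasi-polynomial in the plane, and exponential in a power of $n$ from dimension 4 on. Dimension 3 is not settled here. It lies between $n^{\Omega(\log n)}$ and $2^{O(n)}$. For arbitrary DAGs there also remains the gap between $\sqrt n$ and $n$ in the exponent.

The worst-case upper bounds require $k$ to be fixed. For unrestricted real data we have proved only finiteness and the bound in expectation of Theorem 6.1, even on a linear order. What is missing is a good bound on how often the $L_p$ means of two sets of $n$ numbers can cross as $p$ varies. By the proof of Proposition 2.3, a polynomial bound for this would give polynomially many phases for all data on a linear order.

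## Appendix: How Fast an $L_p$ Mean Moves

Let $A$ have positive integer weights of sum at most $W$, where $W\ge2$, and data of range at most $R$. Write $M(q)$ for its mean. We show that $M$ changes at rate at most $R\,\nu(q)$, where

$$\nu(q)=\begin{cases}4W& q\le1/W\\ 1/q&1/W<q\le W\\ \dfrac{\ln W}{q(q-1)}&q>W.\end{cases}$$

Then $\theta=\int_0^q\nu$ is the change of variable used in Sect. 6, since $\int_0^\infty\nu=O(\log W)$.

The function $M$ is continuous. For fixed $c$, the score $s(A)$ is an exponential sum in $q$, so it has finitely many zeros or vanishes identically. Thus either $M$ is constant, or it equals a data value for only finitely many $q$. It suffices to bound $M'$ at the other values of $q$.

Let $D=\max_{v\in A}|y_v-M|\le R$. Write $y_v-M=\xi_vDe^{-\ell_v}$, with $\xi_v=\pm1$ and $\ell_v\ge0$. The mean satisfies $\sum w_v\xi_ve^{-q\ell_v}=0$, and implicit differentiation of $s(A)=0$ gives

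$$|M'|=\frac Dq\cdot\frac{\big|\sum w_v\xi_v\ell_ve^{-q\ell_v}\big|}{\sum w_ve^{(1-q)\ell_v}}.\tag{6}$$

Since $\ell\le e^\ell$, this is always at most $R/q$.

For $q>1$, let $\bar\ell$ be the average of the $\ell_v$ with weights $w_ve^{(1-q)\ell_v}$. Then (6) is at most $R\bar\ell/q$. Some $\ell_v$ is 0, so Jensen's inequality gives

$$e^{(q-1)\bar\ell}\le\frac{\sum w_v}{\sum w_ve^{(1-q)\ell_v}}\le W.$$

This proves the bound for large $q$.

For $q\le1/2$, let $I=\sum w_v\xi_v=\sum w_v\xi_v(1-e^{-q\ell_v})$. Because $I$ is an integer,

$$|I|\le I^2\le\Big(q\sum w_v\ell_v\Big)^2\le q^2W\sum w_v\ell_v^2.$$

Also $0\le1-e^{-x}-xe^{-x}\le x^2/2$ for $x\ge0$. Therefore

$$q\,\Big|\sum w_v\xi_v\ell_ve^{-q\ell_v}\Big|\le|I|+\frac{q^2}2\sum w_v\ell_v^2\le q^2\big(W+\tfrac12\big)\sum w_v\ell_v^2.$$

Substituting in (6), and using $\ell^2\le3e^{\ell/2}$, gives $|M'|\le3(W+\frac12)R\le4WR$.
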